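# What Is the Order Worth: On Curricula and Gibbs Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan, Zhu and Mutlu explained easy-to-hard teaching as an attempt to keep a Gibbs learner's risk small after every example. That learner ignores the order of its examples. We ask how much of the benefit of a curriculum is then due to order, and how much could be obtained from a well-chosen fixed distribution. We answer this for arbitrary priors. Suppose the hypotheses with error at most $\epsilon$ have prior mass at least $\exp(-\epsilon^{-p})$. In the worst case over such priors, the best fixed distribution has error exponent exactly $1-p$ for $p\le 1/2$ and $1/(4p)$ for $p\ge 1/2$. The best curriculum has the strictly larger exponent $1/(1+p)$, and it only needs to reorder an iid sample. More generally, whenever the prior can approximate the target, postponing hard examples makes the learner follow its annealed learning curve at all times. The cost is a constant slowdown and a factor in risk arbitrarily close to $e$, and no teacher can improve on $e$.

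## 1 Introduction

A correctly labeled example can do harm. A Gibbs learner draws its hypothesis at random from those consistent with the data, and an example near the decision boundary may delete good hypotheses faster than bad ones. Khan, Zhu and Mutlu [8] used this effect to explain why many people teach a threshold by starting with extreme instances. For axis-parallel hypotheses, they showed that minimizing the risk at each iteration leads to a curriculum [2], in contrast to the boundary examples prescribed by teaching dimension [5].

Their learner's risk depends only on the *set* of examples it has seen. Moreover, a fixed distribution that makes hard examples rare already tends to deliver them late. This raises a question: *does such a learner need a curriculum, or only a better distribution of examples?*

Two lines of work come close. The first concerns teaching and data selection. Kobayashi and Shinohara [9] study lists of examples that are optimal at every length, for worst-case error and classes of monomials. Singla *et al.* [16] give greedy guarantees for expected error when the target itself has positive prior mass. Sorscher *et al.* [17] and Kolossov *et al.* [10] find that the best examples for a linear model depend on the budget. Order has provable benefits for gradient descent [1], and it has been compared experimentally with static sampling [15]. Those learners are sensitive to order. For a convex batch learner, Saglietti *et al.* [13] point out that order cannot affect the final outcome.

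The second line concerns Gibbs and Bayesian learning from iid data. The annealed approximation [11, 14] predicts a learning curve from the prior distribution of errors alone, but it is not a valid upper bound in general. The rigorous bounds of [7] for consistent learners assume a finite class containing the target. For a related Poisson boundary model, Reiß and Schmidt-Hieber [12] require prior mass on hypotheses that the data can never contradict. Misspecified Bayesian classification can be inconsistent [6]. PAC-Bayesian methods obtain guarantees by letting the learner tolerate mistakes [3]. We keep the learner and change the order of its data.

We make two contributions. (i) We show that a single curriculum follows the annealed curve at all times, for every prior that can approximate the target, and we find the best constant in this guarantee. (ii) We determine the error exponent that each kind of teacher can guarantee when the prior has complexity at most $p$, as defined in Section 2:

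| Teacher | Exact worst-case exponent |
|---|---|
| iid from the test distribution | $\max(0,1-p)$ |
| iid from the best distribution for the learner | $\sigma(p)=1-p$ if $p\le\frac12$, and $\sigma(p)=\frac1{4p}$ if $p\ge\frac12$ |
| reordered iid sample, or any teacher at all | $\frac1{1+p}$ |

The first row is a routine baseline. The gap between the other two is the value of order, and it is positive for every $p>0$. To our knowledge, neither this gap nor the guarantee in (i) was previously known.

## 2 Three Competing Teachers

We use the learner of [8] with an arbitrary prior. Let $P$ be a test distribution on a standard Borel space $\mathcal X$, let $f$ be a binary target, and let $\pi$ be a prior on hypotheses, with $h(x)$ jointly measurable. Write $D_h=\{x:h(x)\ne f(x)\}$ and $\mathrm{err}(h)=P(D_h)$. Examples are always labeled by $f$. After a finite set $S$ of examples, the version space and the risk are
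$$V(S)=\{h: D_h\cap S=\emptyset\},\qquad R(S)=\mathbb E_\pi[\mathrm{err}(h)\mid h\in V(S)].$$
We set $R(S)=1$ if $\pi(V(S))=0$.

Let $\varphi(\epsilon)=-\ln\pi(\mathrm{err}\le\epsilon)$. The target is *approximable* if $\varphi(\epsilon)<\infty$ for all $\epsilon>0$. The learner has *complexity at most $p$* if, for each $p'>p$, we have $\varphi(\epsilon)\le\epsilon^{-p'}$ for all small $\epsilon$.

A *teacher* is a possibly random increasing family of finite sets $(S_t)_{t\ge0}$ with $\mathbb E|S_t|\le t$. She knows $P$, $f$ and $\pi$, receives no feedback, and does not know when the lesson will end. Her *exponent* is the supremum of all $\gamma\ge0$ such that $t^\gamma R(S_t)\to0$ in probability, or $0$ if there is no such $\gamma$.

A *stream* from a distribution $Q$ consists of iid draws from $Q$ arriving at the times of a unit-rate Poisson clock. The points that have arrived by time $t$ form a Poisson process of intensity $tQ$. When $Q=P$ we call this process $\Pi_t$. We compare three kinds of teacher.

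- The `passive` teacher shows $\Pi_t$.
- A `stationary` teacher shows the stream from a distribution $Q$ of her choice.
- A `postponing` teacher shows $\Pi_t\cap\mathcal X_t$. The sets $\mathcal X_t$ of "easy" instances are independent of the stream and increase to a set of full measure.

A postponing teacher follows a curriculum in the sense of [2]. Almost surely she shows every example of the passive stream eventually, so she changes only the order.

## 3 A Case Study on the Threshold Task

We begin with the task of [8] and a learner that exposes the limits of all three teachers.

**Task.** Let $P$ be uniform on $[0,1]$ and let $f(x)=\mathbf 1_{\{x\ge1/2\}}$. For $k\ge1$, put $C_k=[\frac12,\frac12+2^{-k})$ and $I_k=C_k\setminus C_{k+1}$.

**Learner.** Fix $p>0$. The learner $L_p$ considers thresholds with exceptions, and a finer threshold comes with more exceptions. Its prior picks a resolution $j\ge1$ with probability $2^{-j}$ and places the threshold at $\frac12+2^{-j}$, so the hypothesis is wrong on $C_j$. Each $I_k$ with $k<j$ is cut into $M_j=\lceil2^{pj}\rceil$ equal blocks. Independently in each block, two uniform points are drawn, and the hypothesis predicts $0$ between them.

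An exception occupies at most a fraction $2^{-j}$ of its block with probability at least $2^{-j}$. Hence $\varphi(2^{1-j})\le(j+j^2M_j)\ln2$, and $L_p$ has complexity at most $p$.

**Results.** One hard example forces a fine resolution, and the learner then has many exceptions to rule out.

**Lemma 1.** *For $L_p$, suppose that $m=0$ or $S\cap C_m\neq\emptyset$. Then for every $k\ge1$,*
$$R(S)\ge\frac{2^{-k}}{6\,(1+2^{-pm}|S\cap I_k|)}.\tag{1}$$
*Moreover, $R(S)\ge n^{-1/(1+p)}/24$ whenever $|S|\le n$ and $n\ge1$.*

*Proof.* It suffices to bound the posterior mean error at each surviving resolution $j$. Every such $j$ exceeds $m$. If $j\le k$, the error is at least $2^{-k}$.

Suppose $j>k$. The blocks remain independent after conditioning on consistency. Rescale a block to length one, and let its $s$ examples cut it into gaps $l_0,\dots,l_s$. The exception lies in gap $i$ with probability proportional to $l_i^2$, and then has mean length $l_i/3$. By two applications of Cauchy–Schwarz, its mean length is
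$$\frac{\sum l_i^3}{3\sum l_i^2}\ge\frac{\sum l_i^2}{3}\ge\frac1{3(s+1)}.$$
By convexity, the mean error on $I_k$ is at least
$$\frac{2^{-k}}{6(1+|S\cap I_k|/M_j)}.\tag{2}$$
Since $M_j\ge2^{pm}$, this proves (1).

For the last claim, we are done if $2^{-j}\ge n^{-1/(1+p)}/2$. Otherwise $j\ge2$ and $M_j\ge n^{p/(1+p)}$, and we apply (2) with $k=1$. $\square$

**Corollary 2.** *Suppose a sequence of examples drives the risk of $L_p$ to zero. Let $\Delta_n$ be the distance from $\frac12$ to the nearest positive example among the first $n$, or $\frac12$ if there is none. Then $\Delta_n\to0$ and $n^{1/p}\Delta_n\to\infty$.*

*Proof.* We have $\Delta_n>0$, since the point $\frac12$ empties the version space. Choose $m\ge0$ with $2^{-m-1}\le\Delta_n<2^{-m}$. Taking $k=m+1$ in (1) gives $R\ge\Delta_n/12$. Taking $k=1$ gives $R\ge1/(12(1+n(2\Delta_n)^p))$. $\square$

For this learner, every successful teacher must approach the boundary, and must do so gradually. A stationary teacher can try to imitate this by making $Q$ thin near the boundary. However, she needs *no* examples from a region before some time and *many* soon afterwards, and a constant arrival rate cannot provide both.

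**Theorem 3.** *For $L_p$, every teacher has exponent at most $1/(1+p)$, every stationary teacher has exponent at most $\sigma(p)$, and the passive teacher has exponent at most $\max(0,1-p)$.*

*Proof.* The first claim follows from Lemma 1, because $|S_t|\le2t$ with probability at least $1/2$.

Now let $Q$ be arbitrary, and suppose $t^\gamma R(S_t)\to0$ in probability for some $\gamma>0$. Define
$$a=\liminf_{k\to\infty}\frac{-\log_2Q(C_k)}{k}\in[0,\infty].$$
Fix $\kappa\in(0,\gamma)$ and let $k=\lceil\kappa\log_2t\rceil$. Note that $\mathbb E|S_t\cap I_k|\le tQ(C_k)$. If $a=\infty$, this tends to zero. Then (1) with $m=0$ gives $R(S_t)\ge t^{-\kappa}/12$ with probability tending to one, a contradiction. So $a<\infty$.

Fix $b>a$. Let $m\to\infty$ along a subsequence on which $Q(C_m)=2^{-(a+o(1))m}$, and set $t=2^{bm}$. With probability tending to one, $S_t$ meets $C_m$ and, by Markov's inequality, $|S_t\cap I_k|\le t^{1-a\kappa+o(1)}$. On this event, (1) gives
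$$R(S_t)\ge t^{-\kappa-\max(0,\;1-a\kappa-p/b)-o(1)}.$$
Since $\kappa<\gamma$, it follows that $\gamma\le1-p/b+(1-a)\kappa$.

Letting $b\downarrow a$ shows that $a>0$. Letting $\kappa\downarrow0$, and separately $\kappa\uparrow\gamma$, then gives
$$\gamma\le1-\frac pa\qquad\text{and}\qquad\gamma\le\frac1a\Big(1-\frac pa\Big).$$
If $a\le1$, as for the passive teacher, the first bound gives $\gamma\le1-p\le\sigma(p)$. If $a\ge1$, the second gives $\gamma\le\max_{0\le y\le1}y(1-py)=\sigma(p)$. $\square$

## 4 A Theory of Postponement for Arbitrary Priors

We now show that no learner of complexity at most $p$ is harder to teach than $L_p$, for any of the three teachers. The main step is a curriculum that works without any geometry.

### 4.1 The Benchmark and the Guides

From here on, the target is approximable. Define
$$Z(t)=\int e^{-t\,\mathrm{err}(h)}\pi(dh),\qquad \pi_t(dh)=\frac{e^{-t\,\mathrm{err}(h)}}{Z(t)}\,\pi(dh),\qquad A(t)=\mathbb E_{\pi_t}\mathrm{err}(h).$$
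The function $A$ is the *annealed learning curve* [11, 14] in Poisson time. It results from averaging the numerator and denominator of $R(\Pi_t)$ separately. We have $A=-(\ln Z)'$ and $A'=-\mathrm{Var}_{\pi_t}(\mathrm{err})\le0$. Therefore
$$A(t)\le\frac{-\ln Z(t)}{t}\le\epsilon+\frac{\varphi(\epsilon)}{t}\qquad\text{for all }\epsilon,t>0.\tag{3}$$
In particular, $A(t)\to0$.

In general there is no distance to the boundary, so we define difficulty through *guides*. A guide is an accurate hypothesis drawn privately by the teacher. An instance is hard if one of her guides misclassifies it.

For a single known deadline $t$, one guide suffices. Draw $g\sim\pi_t$ and show $S=\Pi_t\setminus D_g$. By Bayes' rule, $g$ given $S$ has law $\pi(\cdot\mid V(S))$, so $\mathbb ER(S)=A(t)$. This is the familiar correspondence between annealed and planted ensembles [14, 18]. The difficulty is to serve all deadlines at once, since an example shown now may delete the hypotheses needed later. We use the following form of the planting argument.

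**Lemma 4.** *Let $\Pi$ be a Poisson process with finite intensity $\Lambda$. Let $g$ be independent of $\Pi$, with density $\rho$ relative to $\pi$, and put $S=\Pi\setminus D_g$. For every nonnegative measurable $F$,*
$$\mathbb E\Big[F(S)\,\frac{e^{-\Lambda(D_g)}}{\rho(g)}\Big]\le\mathbb E\big[F(\Pi)\,\pi(V(\Pi))\big].$$
*In particular, $\pi(V(S))>0$ almost surely.*

*Proof.* For fixed $g$, the process $\Pi\setminus D_g$ has the law of $\Pi$ conditioned to miss $D_g$. Thus
$$e^{-\Lambda(D_g)}\,\mathbb EF(\Pi\setminus D_g)=\mathbb E\big[F(\Pi)\mathbf 1_{\{g\in V(\Pi)\}}\big].$$
Integrate against $\pi(dg)$ over $\{\rho>0\}$. For the last claim, take $F(S)=\mathbf 1_{\{\pi(V(S))=0\}}$. $\square$

### 4.2 One Curriculum Follows the Annealed Curve at All Times

The teacher draws infinitely many guides of increasing accuracy and dismisses them one by one. She spaces their errors geometrically with a random offset, a device from online bidding [4].

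**Theorem 5.** *For every $c>1$ there is a postponing teacher such that*
$$\mathbb ER(S_t)\le\Big(e+\frac1{c-1}\Big)A(t/c)\qquad\text{for all }t>0.$$

*Proof.* If $A(0)=0$, the passive teacher has zero risk. Otherwise $\mathrm{err}$ is not almost surely constant, and $A$ decreases continuously and strictly to zero.

Draw $\xi$ uniformly from $(0,1)$. For $k\ge0$, put
$$a_k=A(0)e^{\xi-k},\qquad r_k=\min\{r\ge0:A(r)\le a_k\}.$$
Then $0=r_0<r_1<\cdots$ and $r_k\to\infty$. Given $\xi$, draw independent guides $g_k\sim\pi_{r_k}$, and let $U_k=\bigcup_{j\ge k}D_{g_j}$. The teacher shows
$$S_t=\Pi_t\setminus U_k\qquad\text{for }cr_k\le t<cr_{k+1}.$$
The sets $U_k$ decrease and $\mathbb EP(U_k)\to0$, so this is a postponing teacher.

Fix $t$ and $\xi$. These determine $k$, and we write $r=r_k\le t/c$ and $g=g_k$. Condition on the later guides, and put $W=U_{k+1}$. The process $\Pi=\Pi_t\setminus W$ has intensity $\Lambda=tP(\cdot\setminus W)$, and $S_t=\Pi\setminus D_g$. Define $\Psi(h)=\Lambda(D_h)-r\,\mathrm{err}(h)$. Then
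$$(t-r)\,\mathrm{err}(h)-tP(W)\le\Psi(h)\le(t-r)\,\mathrm{err}(h).\tag{4}$$

Apply Lemma 4 with $F(S)=\mathbb E_\pi[e^\Psi\mid V(S)]$, taken as zero when $\pi(V(S))=0$. On the left side, $e^{-\Lambda(D_g)}/\rho(g)=Z(r)e^{-\Psi(g)}$. The right side equals
$$\int e^{\Psi(h)-\Lambda(D_h)}\pi(dh)=Z(r).$$
So the learner's hypothesis $h\sim\pi(\cdot\mid V(S_t))$ satisfies $\mathbb Ee^{\Psi(h)-\Psi(g)}\le1$. Jensen's inequality gives $\mathbb E\Psi(h)\le\mathbb E\Psi(g)$, and (4) yields
$$\mathbb E\,\mathrm{err}(h)\le A(r)+\frac t{t-r}P(W)\le a_k+\frac c{c-1}P(W).$$

Averaging over the later guides gives $\mathbb E[P(W)\mid\xi]\le\sum_{j>k}a_j=a_k/(e-1)$.

Finally, $k$ is characterized by $a_{k+1}<A(t/c)\le a_k$. So $\ln(a_k/A(t/c))$ is the fractional part of $\xi+\ln(A(0)/A(t/c))$, which is uniform on $[0,1)$. Hence $\mathbb Ea_k=(e-1)A(t/c)$, and
$$\mathbb ER(S_t)\le\Big(e-1+\frac c{c-1}\Big)A(t/c).\qquad\square$$

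The exponential-moment step is in the style of localized PAC-Bayesian bounds [3]. The result has no additive term and needs no assumption on VC dimension. The intervention is also small: the expected fraction of the stream being withheld at time $t$ is $\mathbb EP(U_k)\le eA(t/c)$, which tends to zero.

### 4.3 The Factor $e$ Cannot Be Improved

A teacher who knows the deadline achieves $A(t)$. We next show that not knowing it costs a factor of $e$, even for a teacher who chooses her examples freely and is allowed any constant slowdown.

**Theorem 6.** *For every $c\ge1$ and $\Gamma<e$, there is a task with finite $\mathcal X$ and $\pi(\{f\})>0$ on which every teacher has $\mathbb ER(S_t)>\Gamma A(t/c)$ for some $t$.*

*Proof.* We force the teacher to solve an online bidding problem, and finish with the weighted averaging argument used for that problem [4].

*Construction.* Fix $q,\eta\in(0,1)$ and an integer $K\ge1$. Let $\epsilon_k=(1-q)q^k/8$, so that $\sum_{k\ge0}\epsilon_k=1/8$. The instance space has points $1,\dots,K$ of masses $\epsilon_1,\dots,\epsilon_K$. It also has a set $B$ of $M$ equally likely points with total mass $1/2$, and one further point carrying the remaining mass.

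The prior is a normalized mixture of the following families.

- The *rote* family has weight $1$. Its error set is a uniformly random subset of $B$.
- For $1\le k\le K$, family $k$ has weight $w_k$. Its error set consists of $k$ and, independently with probability $1-\eta$ each, the points $k+1,\dots,K$.

Set $w_1=1/2$ and $t_0=0$. Given $w_k$, choose $t_k>t_{k-1}$ with $c\ln(2/(w_k\eta^K))\le\eta\epsilon_kt_k$, and put
$$n_k=Kt_k/\eta,\qquad w_{k+1}=\tfrac\eta2\min\{w_k\eta^K,\,2^{-n_k}\}.$$
Finally take $M\ge2n_K$. The total weight is at most $2$, and
$$\sum_{j>k}w_j\le\eta\min\{w_k\eta^K,\,2^{-n_k}\}.\tag{5}$$
The error set $\{k\}$ has prior mass at least $w_k\eta^K/2$. So (3) gives $A(t_k/c)\le(1+\eta)\epsilon_k$.

*The risk at time $t_k$.* By Markov's inequality, with probability at least $1-\eta$ we have $|S_{t_k}|\le n_k$ for all $k$. Fix such an outcome. At time $t_k$ the rote family has surviving weight at least $2^{-n_k}$ and conditional mean error at least $1/8$.

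Let $m(k)$ be the least element of $\{1,\dots,K\}\setminus S_{t_k}$, or $\infty$ if there is none. It is nondecreasing in $k$. Define
$$J=\{0\}\cup\{m(k):m(k)\le k\},\qquad b(k)=\max\{j\in J:j\le k\},\qquad v_k=\sum_{j\in J,\ j\ge b(k)}\epsilon_j\le\tfrac18.$$
We claim that $R(S_{t_k})\ge(1-\eta)^2v_k$. All numbered families below $m(k)$ have been eliminated. If $m(k)>k$, then by (5) the rote family has posterior mass at least $1-\eta$, and the claim follows.

Suppose instead that $m=m(k)\le k$. Then $m\le b(k)$. No $j\in J$ with $j\ge m$ lies in $S_{t_k}$, because such a $j$ equals $m(k')$ for some $k'\ge k$. So family $m$ has conditional mean error at least $(1-\eta)v_k$, as does the rote family. Family $m$ has surviving weight at least $w_m\eta^K$. By (5), these two families have posterior mass at least $1-\eta$, which proves the claim.

*Averaging.* Let $\omega_k=1/\epsilon_{k+1}-1/\epsilon_k$. List $J$ as $0=j_0<\dots<j_s$ and put $j_{s+1}=K+1$. The term $\epsilon_{j_i}$ occurs in $v_k$ exactly when $k<j_{i+1}$. Using $x\ge e\ln x$,
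$$\sum_{k=1}^K\omega_kv_k=\sum_{i=0}^s\Big(\frac{\epsilon_{j_i}}{\epsilon_{j_{i+1}}}-\frac{\epsilon_{j_i}}{\epsilon_1}\Big)\ge eK\ln\frac1q-\frac1{q(1-q)}.$$
Also $\sum_{k=1}^K\omega_k\epsilon_k=K(1/q-1)$. Hence
$$\max_k\frac{\mathbb ER(S_{t_k})}{A(t_k/c)}\ge\frac{(1-\eta)^3}{1+\eta}\cdot\frac{eK\ln(1/q)-1/(q(1-q))}{K(1/q-1)}.$$
This exceeds $\Gamma$ if we take $q$ close to $1$, then $K$ large and $\eta$ small. $\square$

### 4.4 Every Approximable Target Can Be Taught by Reordering

Theorem 5 bounds an average and releases postponed examples in batches. The teacher of [8] shows one example at a time. To obtain a guarantee at each of her iterations, we control all sets lying between two given ones.

**Lemma 7.** *Let $\Pi$ be a Poisson process of intensity at most $nP$, and let $g\sim\pi(\cdot\mid\mathrm{err}\le\epsilon)$ be independent of $\Pi$. Let $\Pi'$ be a finite Poisson process of intensity at least $n'P$, where $n'\ge1$. Let $U$ be a random set, independent of $\Pi'$, with $P(U)\le u$. For $\delta\in(0,1)$, with probability at least $1-2\delta$, every $S$ with $\Pi'\setminus U\subseteq S\subseteq\Pi\setminus D_g$ satisfies*
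$$R(S)\le u+\frac{\varphi(\epsilon)+n\epsilon+\ln(n'/\delta^2)+1}{n'}.$$

*Proof.* Apply Lemma 4 with $F(S)=1/\pi(V(S))$, taken as zero on null version spaces. This gives $\mathbb E[1/\pi(V(\Pi\setminus D_g))]\le e^{\varphi(\epsilon)+n\epsilon}$. So, except with probability $\delta$, every $S$ in question has $\pi(V(S))\ge\delta e^{-\varphi(\epsilon)-n\epsilon}$.

A hypothesis with error above $u+\eta$ survives $\Pi'\setminus U$ with probability at most $e^{-n'\eta}$. So, except with probability $\delta$, the surviving hypotheses of this kind have prior mass at most $e^{-n'\eta}/\delta$. When both bounds hold,
$$R(S)\le u+\eta+\delta^{-2}e^{\varphi(\epsilon)+n\epsilon-n'\eta}.$$
Choose $\eta$ to make the last term equal to $1/n'$. $\square$

Let $\epsilon^*(n)=\inf\{\epsilon>0:\varphi(\epsilon)\le n\epsilon\}$. Approximability implies $\epsilon^*(n)\to0$.

**Theorem 8.** *There is a postponing teacher whose examples, listed in order of release, almost surely satisfy*
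$$R(\{x_1,\dots,x_n\})=O\Big(\epsilon^*(n)+\frac{\ln n}n\Big).$$
*Examples released together may be listed in any order.*

*Proof.* Draw independent guides $g_k\sim\pi(\cdot\mid\mathrm{err}\le2^{-k})$ for $k\ge0$. Let $U_k=\bigcup_{j\ge k}D_{g_j}$, so that $P(U_k)\le2^{1-k}$. Let $k(i)$ be the largest $k\le i$ with $\varphi(2^{-k})\le2^{i-k}$. Then $k(i)$ is nondecreasing, tends to infinity, and satisfies
$$2^{-k(i)}\le\max\{2\epsilon^*(2^i),\,2^{-i}\}.$$
Show nothing before time $1$, and show $S_t=\Pi_t\setminus U_{k(i)}$ for $2^i\le t<2^{i+1}$.

Apply Lemma 7 with $\Pi'=\Pi_{2^i}$, $U=U_{k(i)}$, $\Pi=\Pi_{2^{i+1}}$, $g=g_{k(i+1)}$ and $\delta=i^{-2}$. By Borel–Cantelli, almost surely for all large $i$, every set between $S_{2^i}$ and $S_{2^{i+1}}$ has risk at most $6\cdot2^{-k(i)}+i2^{-i}$.

By the law of large numbers, for large $n$ the first $n$ examples form such a set for some $i$ with $2^i\ge n/4$. It remains to note that $\epsilon^*$ is nonincreasing and $\epsilon^*(n/4)\le4\epsilon^*(n)$. $\square$

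**Corollary 9.** *Some sequence of examples drives a Gibbs learner's risk to zero if and only if the target is approximable. In that case, almost every iid sequence from $P$ has a permutation that does so.*

*Proof.* Theorem 8 gives sufficiency. If $\pi(\mathrm{err}\le\epsilon)=0$, then $R(S)\ge\epsilon$ for every $S$. $\square$

Reordering can be decisive for ordinary priors. Take $P$ uniform on $[0,1]^2$ and $f(x)=\mathbf 1_{\{x_2>x_1\}}$. Let the prior choose a $2^j\times2^j$ grid with probability $2^{-j}$ and label its cells by fair coins.

Under passive teaching, consider a grid with $\Theta(t^{0.6})$ cells per side. Each diagonal cell independently receives both labels with probability $\Theta(t^{-0.4})$, so some cell does with probability tending to one. This eliminates that grid and all coarser ones. Every surviving grid has $\Omega(t^{1.2})$ cells, nearly all unvisited, and so the risk tends to $1/2$ in probability. Yet $\varphi(2^{-j-1})\le(j+4^j)\ln2$. By Theorem 8, the same examples in a different order give risk $O(n^{-1/3})$.

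### 4.5 A Fixed Distribution Recovers Only Part of the Gain

It remains to attain the three limits of Theorem 3 for all learners.

**Theorem 10.** *Suppose the learner has complexity at most $p$, where $p>0$.*

1. *Some postponing teacher has exponent at least $1/(1+p)$.*
2. *If $p<1$, the passive teacher has exponent at least $1-p$.*
3. *If $p>1/2$, some stationary teacher has exponent at least $1/(4p)$.*

*Proof.* For the first claim, combine Theorem 5, inequality (3) at $\epsilon=t^{-1/(1+p)}$, and Markov's inequality.

For the second, apply Lemma 7 with $\Pi=\Pi'=\Pi_t$, $U=\emptyset$, $\delta=1/t$ and $\epsilon=1/(t\ln t)$. The stream misses $D_g$ with probability at least $1-1/\ln t$. Hence $R(\Pi_t)\le t^{p-1+o(1)}$ with probability tending to one.

For the third, let $\beta=1/(4p)<1/2$. Below, $C$ denotes constants depending only on $p$. For $k\ge1$, set
$$T_k=2^k,\qquad\epsilon_k=T_k^{-\beta},\qquad n_k=T_k^{1/2+\beta}.$$
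Independently draw guides $g_k\sim\pi(\cdot\mid\mathrm{err}\le\epsilon_k)$ and Poisson pools $G_k$ of intensity $n_kP$. Let $U_k=\bigcup_{j\ge k}D_{g_j}$, so that $P(U_k)\le C\epsilon_k$.

Give each point of $G_k\setminus U_k$ weight $1/T_k$, counting multiplicities. The total weight $w$ is almost surely positive. It is almost surely finite because $\sum_k n_k/T_k<\infty$. Normalizing the weights defines a distribution $Q$.

To realize the stream from $Q$, attach an independent Poisson clock of rate $1/T_k$ to every point of $G_k$. Show a point of $G_k\setminus U_k$ whenever its clock rings. The set shown by clock time $T$ is the stream from $Q$ at time $wT$, and this rescaling does not affect exponents.

Fix a large $k$, and let $m=2k+\lceil4\log_2k\rceil$. Let $\Pi$ consist of the points of all pools that have rung by time $T_k$. Let $\Pi'$ consist of the points of $G_k$ that have rung by time $T_{k-1}$. Both are Poisson processes independent of the guides. The intensity of $\Pi$ is at most
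$$\sum_in_i\min(1,T_k/T_i)\,P\le Cn_kP,$$
and that of $\Pi'$ is $(1-e^{-1/2})n_kP\ge n_kP/3$.

Examples shown from pools $i\le m$ avoid $D_{g_m}$ by construction. The probability that a later pool supplies a point of $D_{g_m}$ by time $T_k$ is at most
$$\sum_{i>m}n_i\frac{T_k}{T_i}\,\epsilon_m\le CT_kT_m^{-1/2}\le\frac C{k^2}.$$
Outside this event, the set $S$ shown at any time in $[T_{k-1},T_k]$ satisfies $\Pi'\setminus U_k\subseteq S\subseteq\Pi\setminus D_{g_m}$.

Since $2\beta p=1/2$, we have $\varphi(\epsilon_m)\le T_k^{1/2+o(1)}$. Also $n_k\epsilon_m\le T_k^{1/2}$. By Lemma 7 with $\delta=k^{-2}$, except with probability $O(k^{-2})$, all these sets satisfy
$$R(S)\le C\epsilon_k+T_k^{1/2+o(1)}/n_k=T_k^{-\beta+o(1)}.$$
By Borel–Cantelli this holds almost surely for all large $k$. By Fubini's theorem, almost every realization of the guides and pools gives a fixed $Q$ with exponent at least $\beta$. $\square$

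The passive teacher is itself stationary, so Theorems 3 and 10 establish the table in Section 1. For $p\le1/2$, changing the distribution does not improve the worst-case exponent at all, while changing the order does. At $p=1$ the three exponents are $0$, $1/4$ and $1/2$. As $p\to\infty$, the best fixed distribution retains a quarter of the exponent of a curriculum.

## 5 Conclusion and Future Work

A learner that ignores order can still need a curriculum. Postponing hard examples teaches every approximable target and follows the annealed curve within the optimal factor $e$, approached as the permitted slowdown grows. It also attains a worst-case exponent that no fixed distribution can match. The advantage comes from the goal proposed in [8], that the learner should do well whenever the lesson stops. For a known deadline, sampling outside the error set of one guide is enough.

Our exponents are worst-case values over priors. The axis-parallel learner of [8] has $\varphi(\epsilon)=\ln(d/\epsilon)$ for $\epsilon<1/2$, so it corresponds to $p=0$, where the three values coincide. Our teachers also know the prior and the target, and we make no claim of computational efficiency. We leave open the best constant in Theorem 5 for a fixed slowdown $c$, and how much of the gain a learner can obtain by postponing examples on its own.
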